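# Near the Zero Function, the Bayes Generalization Error of a Layered Machine Is Smallest on the Singularity

Claude

*Autonomous unpublished manuscript*

## Abstract

A layered learning machine represents the zero function by a singular set of parameters. If the true function is zero, the Bayes generalization error is asymptotically $\kappa/(2n)$, where $n$ is the number of samples and $\kappa$ is determined by a zeta function. Watanabe and Amari moved the true function a distance of order $1/\sqrt n$ from zero and studied how large the error becomes. In this paper we ask whether it can become smaller. For machines with a linear output layer whose weights have a symmetric log-concave prior, we prove two results. (1) The coefficient of the generalization error is never below $\kappa$, and we determine all cases of equality. In particular, learning a single hidden unit never beats knowing it. (2) For every sample size, the average stochastic complexity is a nondecreasing function of the amplitude of the true function. This holds for all such machines if and only if the inverse temperature is at most one.

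## 1 Introduction

Layered neural networks are singular statistical models: different parameters represent the same function, and the Fisher information matrix degenerates. For a fixed true distribution contained in an analytic model, the Bayes generalization error is

$$G(n)=\frac{\kappa}{2n}+o\Big(\frac1n\Big),$$

where $-\kappa/2$ is the largest pole of the zeta function of the Kullback information [10]. The standard test case is the zero function, for which $\kappa$ has been computed or bounded in several networks [3][12].

Watanabe and Amari [13][14] studied the learner $af(\mathbf b,\mathbf x)$ with the true function $a_0f(\mathbf b_0,\mathbf x)/\sqrt n$. They showed that $2nG(n)$ tends to a coefficient $\lambda(a_0,\mathbf b_0)$, which equals $1$ on the singularity $a_0=0$. For a linear hidden unit with a rotationally invariant prior, they examined whether it can exceed the coefficient of the regular model. Related upper comparisons have since been made for variational Bayes learning [6] and for priors induced by deep networks [4].

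We consider the opposite side, for which we know of no general result. The number $1$ is also the coefficient of a learner that is told $\mathbf b_0$ and estimates only $a$. Can a learner that must estimate $\mathbf b$ do better, through the shrinkage caused by its singularity? More generally, can a weak signal push the coefficient below $\kappa$? Comparisons of poles, such as the theorem on the deepest singular point [2], concern fixed parameters and do not decide this. Indeed, some simple machines do fall below $\kappa$ (Section 4).

Our two results concern machines with a linear output layer and a symmetric log-concave prior on the output weights. Depth and width are arbitrary, and the hidden units and their prior need have no symmetry. (1) The coefficient is at least $\kappa$, with equality only along directions in which the limiting prior is flat (Theorem 3). For one hidden unit, the excess over $1$ is an explicit average of nonnegative terms (Theorem 4). (2) For every $n$, the average stochastic complexity is nondecreasing along rays from the zero function, and the Bayes temperature is the exact boundary of this property (Theorem 2).

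The closest classical result is Anderson's inequality [1], extended to mixtures by Sherman [9]. It shows that the average *marginal likelihood* decreases along rays. It does not apply to the logarithm, because the level sets of a mixture need not be convex. The difference is real: Anderson's conclusion holds at every temperature, and ours does not.

## 2 A Layered Model

Let the input $\mathbf x$ have distribution $q(\mathbf x)$, and write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(q)$. We study the following problem, where $\epsilon$ is standard normal:

$$\text{Learner}:\quad y=h(\mathbf x)+\epsilon,\qquad h(\mathbf x)=\sum_{k=1}^H a_kf_k(\mathbf b,\mathbf x), \tag{1}$$

$$\text{True}:\quad y=\frac{\theta(\mathbf x)}{\sqrt n}+\epsilon. \tag{2}$$

Here $\mathbf b$ collects all hidden parameters, and $\theta$ is any bounded function, not necessarily realizable. The prior of $(\mathbf a,\mathbf b)$ is $\varphi$. The generalization error $G(n)$ is the Kullback distance from the true distribution to the Bayes predictive distribution, averaged over $n$ independent training samples.

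We use two conditions.

**(A)** Given $\mathbf b$, the prior density $\varphi(\mathbf a|\mathbf b)$ is even and log-concave in $\mathbf a$.

Centered gaussian and Laplace priors satisfy (A), and so do uniform priors on centered balls and cubes. Their mixtures are also covered, since a mixing variable can be included in $\mathbf b$.

**(B)** Under the prior, $h$ has the law of $\tau\Phi_u$ for a random pair $(\tau,u)\in[0,\tau_0]\times U$. Here $U$ is a compact subset of a Euclidean space, the functions $\Phi_u$ are bounded with $\|\Phi_u\|=1$, and $u\mapsto\Phi_u$ is Lipschitz in the supremum norm. Moreover, a suitable multiple $\Pi_s$ of the law of $(s\tau,u)$ satisfies

$$\Pi_s\to t^{\kappa-1}dt\,\rho(du)\quad\text{vaguely on }[0,\infty)\times U\quad(s\to\infty), \tag{3}$$

where $\kappa>0$ and $\rho$ is a finite nonzero measure.

**Remark.** Condition (B) is the standard form of singular learning theory. Suppose that the inputs lie in a compact set, that $h\not\equiv0$ is jointly analytic in parameter and input, and that $\varphi$ is smooth and positive on a compact set defined by finitely many analytic inequalities. Resolution of singularities gives finitely many cubes covering $\{\|h\|\le\delta\}$. On each cube, $h$ is a monomial times an analytic unit vector $\Phi_u$, and the prior is a monomial times a smooth function. The asymptotic formula for the state density then gives (3), where $-\kappa/2$ is the largest pole of $\int\|h\|^{2z}d\varphi$; see [10] and [11, Section 4 and Appendix]. On the remaining compact set one takes $\Phi=h/\|h\|$.

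Put $v=t\Phi_u$. We call the image $\pi$ of $t^{\kappa-1}dt\,\rho(du)$ under $v$ the *limiting prior*. For $\eta\in C(U)$, define

$$Z(\eta)=\int\!\!\int e^{t\eta(u)-t^2/2}\,t^{\kappa-1}dt\,\rho(du),$$

and let $\langle\cdot\rangle_\eta$ be the average under the normalized integrand. A function $\xi\in L^2(q)$ is regarded as the element $u\mapsto(\xi,\Phi_u)$ of $C(U)$. Let $g$ be the continuous centered gaussian process on $U$ with covariance $(\Phi_u,\Phi_{u'})$.

The first theorem is preparatory. It carries the formula of [13] over to this setting, by the methods of [11][13].

**Theorem 1** *Under (B), $G(n)=\lambda(\theta)/(2n)+o(1/n)$, where*

$$\lambda(\theta)=\kappa+\|\theta\|^2-E\big[(\theta,\langle v\rangle_{\theta+g})\big]. \tag{4}$$

**Proof of Theorem 1.** The posterior of $(t,u)=(\sqrt n\,\tau,u)$ is proportional to

$$\exp\{t\,(\theta_n+g_n)(u)-t^2\sigma_n(u)/2\}\ \Pi_{\sqrt n}(dt,du), \tag{5}$$

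where

$$\theta_n(u)=\frac1n\sum_i\theta(\mathbf x_i)\Phi_u(\mathbf x_i),\quad g_n(u)=\frac1{\sqrt n}\sum_i\epsilon_i\Phi_u(\mathbf x_i),\quad\sigma_n(u)=\frac1n\sum_i\Phi_u(\mathbf x_i)^2.$$

Denote its average by $\langle\cdot\rangle_n$. Given the inputs, $g_n$ is gaussian and its increments have standard deviation at most $C|u-u'|$. By the central limit theorem and Dudley's entropy bound, $g_n\to g$ in law in $C(U)$, and all moments of $\sup|g_n|$ are bounded. By Hoeffding's inequality on a finite net, $\theta_n\to\theta$ and $\sigma_n\to1$ uniformly in probability, and $\mathrm{Prob}(\min\sigma_n<1/2)\le Ce^{-cn}$.

We first bound the posterior moments. By (3), $V(\delta)=\mathrm{Prob}(\tau\le\delta)$ satisfies $V(2\delta)/V(\delta)\to2^\kappa$ as $\delta\to0$. Hence $V(2\delta)\le CV(\delta)$ for all $\delta>0$. For large $s$ it follows that

$$\Pi_s(t\le1)\ge c,\qquad\Pi_s(t\le R)\le CR^C\quad(R\ge1). \tag{6}$$

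Put $L=\sup|\theta_n+g_n|$. The total mass of (5) is at least $ce^{-L}$. If $\min\sigma_n\ge1/2$, the exponent in (5) is at most $-L-t^2/16$ for $t\ge8(1+L)$, so that $\langle t^p\rangle_n\le C_p(1+L)^p$. On the exponentially rare complementary event we use $t\le\tau_0\sqrt n$. Therefore

$$\sup_nE\langle t^p\rangle_n<\infty\quad\text{for every }p>0. \tag{7}$$

By (3) and (6), if the functions in the exponent of (5) converge uniformly with $\sigma_n\to1$, then integrals of continuous functions of polynomial growth converge. The continuous mapping theorem thus gives convergence in law of such averages $\langle\cdot\rangle_n$ to $\langle\cdot\rangle_{\theta+g}$. By (7), their moments converge too.

For a test sample $(\mathbf x,\epsilon)$, put $d=v(\mathbf x)-\theta(\mathbf x)$ and $\ell=\epsilon d/\sqrt n-d^2/(2n)$. Then $G(n)=-E\log\langle e^\ell\rangle_n$. Expand $\log\langle e^{s\ell}\rangle_n$ to second order at $s=0$. For $0\le s\le1$, the posterior tilted by $e^{s\ell}$ again has the form (5), with $L$ increased by at most $C(1+|\epsilon|)$ and $\sigma_n$ increased by at most $C/n$. The moment bound therefore holds uniformly in $s$, and the remainder at $s=1$ has expectation $O(n^{-3/2})$. Consequently

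$$2nG(n)=E\big[\langle d\rangle_n^2\big]+o(1)\to E\|\langle v\rangle_{\theta+g}-\theta\|^2.$$

Integration by parts in $t$ and gaussian integration by parts in $g$ give, respectively,

$$\langle t^2\rangle=\kappa+(\theta,\langle v\rangle)+\langle tg(u)\rangle,\qquad E\langle tg(u)\rangle=E\langle t^2\rangle-E\|\langle v\rangle\|^2.$$

Hence $E\|\langle v\rangle\|^2=\kappa+E(\theta,\langle v\rangle)$, and (4) follows. (**End of Proof**: Theorem 1).

By (4), $\lambda(\theta)<\kappa$ exactly when the posterior mean overshoots $\theta$ on average in the direction of $\theta$. Each fixed $\mathbf b$ shrinks the data. However, the posterior favors those $\mathbf b$ that combine the signal with the noise, and this pushes the estimate outward. We must compare the two effects.

## 3 The Effect of a Weak Signal

We begin with a finite sample. Fix arbitrary inputs $\mathbf x_1,\dots,\mathbf x_n$. Let $\mathbf h=(h(\mathbf x_i))\in R^n$, and let $z\in R^n$ be the vector of true values. The outputs are $z+\epsilon$, where $\epsilon$ now has the standard normal density $\gamma$ on $R^n$. For an inverse temperature $\beta>0$, define

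$$m(y)=\int e^{-\beta|y-\mathbf h|^2/2}\,d\varphi,\qquad F(z)=-E\log m(z+\epsilon).$$

Let $p_y=e^{-\beta|y-\mathbf h|^2/2}/m(y)$ be the posterior density with respect to $\varphi$, and let $\hat h(y)$ be the posterior mean of $\mathbf h$. Bayes learning is the case $\beta=1$, where $F$ is the average stochastic complexity up to an additive constant. Finally put

$$Q(z)=|z|^2-E[z\cdot\hat h(z+\epsilon)],\qquad\chi(\epsilon)=\log\frac{m(z+\epsilon)}{m(z-\epsilon)},\qquad\Omega(\epsilon)=\int\min(p_{z+\epsilon},p_{z-\epsilon})\,d\varphi.$$

**Theorem 2** *Assume only (A). If $0<\beta\le1$, then for all $n$, all inputs and all $z$,*

$$0\le\frac1{2\beta}E[\Omega\log\cosh\chi]\le Q(z)\le|z|^2, \tag{8}$$

*and $F(rz)$ is nondecreasing in $r\ge0$. For each $\beta>1$, there are a machine with $H=1$ satisfying (A) and a realizable $z$ such that $Q(z)<0$ and $F(rz)$ is strictly decreasing near $r=1$.*

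**Proof of Theorem 2.** We use Prékopa's theorem [7]: integrating a log-concave function over some of its variables gives a log-concave function of the others. It shows that the even function

$$m_{\mathbf b}(y)=\int e^{-\beta|y-\mathbf h|^2/2}\varphi(\mathbf a|\mathbf b)\,d\mathbf a$$

is log-concave. Direct differentiation gives

$$\nabla\log m(y)=\beta(\hat h(y)-y),\qquad\nabla^2\log m(y)=\beta^2\,\mathrm{Cov}(\mathbf h|y)-\beta I\succeq-\beta I, \tag{9}$$

and likewise for $m_{\mathbf b}$. Thus $-\beta I\preceq\nabla^2\log m_{\mathbf b}\preceq0$ and $\nabla\log m_{\mathbf b}(0)=0$, so $|\nabla\log m_{\mathbf b}(y)|\le\beta|y|$. Averaging over the posterior of $\mathbf b$, we obtain

$$|\nabla\log m(y)|\le\beta|y|. \tag{10}$$

In particular, $\frac d{dr}F(rz)=\beta Q(rz)/r$ for $r>0$, so it suffices to prove the statements about $Q$. By (9), $\hat h$ is the gradient of a convex function, and it is odd. Hence $E[z\cdot\hat h(z+\epsilon)]\ge E[z\cdot\hat h(\epsilon)]=0$, which is the last inequality in (8).

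*The lower bound.* Let $\beta\le1$. Although $m$ need not be log-concave, (9) shows that

$$W(\epsilon)=\frac{\gamma(\epsilon)}{m(z+\epsilon)}$$

is log-concave. Draw $\epsilon$ from $\gamma$, and then $\mathbf b$ from the posterior given $z+\epsilon$. The joint law of this pair is $m_{\mathbf b}(z+\epsilon)W(\epsilon)\,d\epsilon\,\varphi(d\mathbf b)$, and expectations below refer to it. Keeping $W$ fixed, define

$$R_{\mathbf b}(s)=\int m_{\mathbf b}(sz+\epsilon)W(\epsilon)\,d\epsilon=\int m_{\mathbf b}(z+\epsilon)\,W(\epsilon+(1-s)z)\,d\epsilon.$$

For $|s|\le2$, (10) bounds $W(\epsilon+(1-s)z)$ and its $s$-derivative by $W(\epsilon)e^{C(1+|\epsilon|)}$. Since $Ee^{C|\epsilon|}<\infty$, the function $R_{\mathbf b}$ is finite and differentiable on $(-2,2)$ for almost every $\mathbf b$.

The first expression and Prékopa's theorem show that $\log R_{\mathbf b}$ is concave. The second gives $(\log R_{\mathbf b})'(1)=-E[z\cdot\nabla\log W|\mathbf b]$. Comparing $\log R_{\mathbf b}(-1)$ with the tangent line at $s=1$, we obtain

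$$c(\mathbf b)\equiv\log\frac{R_{\mathbf b}(-1)}{R_{\mathbf b}(1)}\le2E[z\cdot\nabla\log W\,|\,\mathbf b]. \tag{11}$$

Because $m_{\mathbf b}$ is even, $R_{\mathbf b}(-1)=\int m_{\mathbf b}(z+\epsilon)W(-\epsilon)\,d\epsilon$. Also $W(-\epsilon)/W(\epsilon)=e^{\chi(\epsilon)}$. Hence

$$c(\mathbf b)=\log E[e^\chi|\mathbf b]\ge E[\chi|\mathbf b]. \tag{12}$$

By (10), both bounds on $c(\mathbf b)$ are integrable. The function $\chi$ is odd, so $E\chi=0$. By (9), $E[z\cdot\nabla\log W]=\beta Q(z)$. Averaging (11) and (12) therefore gives

$$2\beta Q(z)\ge E[c(\mathbf b)]\ge0.$$

To sharpen this, put $\Upsilon(x)=e^x-1-x\ge0$. Since $Ee^{\chi-c}=1$ and $E\chi=0$, we have $E[c]=E\,\Upsilon(\chi-c)$. Symmetrizing in $\epsilon$,

$$\begin{aligned}E[c]&=\frac12E\int\{p_{z+\epsilon}\Upsilon(\chi-c)+p_{z-\epsilon}\Upsilon(-\chi-c)\}\,d\varphi\\&\ge E\int\min(p_{z+\epsilon},p_{z-\epsilon})\,(e^{-c}\cosh\chi-1+c)\,d\varphi.\end{aligned}$$

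The minimum of the last bracket over $c\in R$ is $\log\cosh\chi$. This proves (8).

*Failure for $\beta>1$.* Take $n=2$, $\mathbf h=a(1,\delta b)$ with $b$ uniform on $[-1,1]$, and $z=(1,0)$. First give $a$ the flat prior. With $D=1+\delta^2b^2$, the posterior density of $b$ is proportional to $D^{-1/2}\exp\{\beta(y_1+\delta by_2)^2/(2D)\}$. Moreover $\hat h_1$ is the posterior average of $(y_1+\delta by_2)/D$. Pairing $b$ with $-b$ gives

$$\hat h_1-y_1=\Big\langle\frac{\delta by_2\tanh(\beta\delta by_1y_2/D)-\delta^2b^2y_1}{D}\Big\rangle.$$

After division by $\delta^2$, this is bounded by $|y_1|(\beta y_2^2+1)$ and tends to $y_1(\beta y_2^2-1)/3$ as $\delta\to0$. Thus $Q(z)/\delta^2\to(1-\beta)/3<0$. Fix a small $\delta$, and replace the flat prior by a centered normal prior. As its variance tends to infinity, $\hat h$ converges pointwise to the estimator above and is dominated by (10). So $Q(z)<0$ for a large variance. (**End of Proof**: Theorem 2).

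We now return to $\beta=1$ and obtain the main result.

**Theorem 3** *Under (A) and (B), every bounded $\theta$ satisfies*

$$\kappa\le\lambda(\theta)\le\kappa+\|\theta\|^2. \tag{13}$$

*The equality $\lambda(\theta)=\kappa$ holds if and only if the limiting prior $\pi$ is invariant under all translations $v\mapsto v+s\theta$, $s\in R$.*

**Proof of Theorem 3.** Apply Theorem 2 with $z_i=\theta(\mathbf x_i)/\sqrt n$ and average over the inputs. Since $z\cdot\mathbf h=t\theta_n(u)$, the proof of Theorem 1 gives

$$E[Q(z)]=\|\theta\|^2-E\langle t\theta_n(u)\rangle_n\to\lambda(\theta)-\kappa.$$

Thus (8) implies (13).

The pair $(g_n,z\cdot\epsilon)$ converges in law to a centered gaussian pair $(g,g_\theta)$, with $E[g_\theta^2]=\|\theta\|^2$ and $E[g_\theta g(u)]=(\theta,\Phi_u)$. Apply the convergence argument of Theorem 1 to $\theta_n+g_n$ and $\theta_n-g_n$ together. It shows that $(\Omega,\chi)$ converges in law to $(\Omega_*,\chi_*)$, where

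$$\chi_*=\log Z(\theta+g)-\log Z(\theta-g)-2g_\theta,$$

and $\Omega_*>0$ is the integral of the minimum of the two limiting posterior densities. By (8) and Fatou's lemma,

$$\lambda(\theta)-\kappa\ge\tfrac12E[\Omega_*\log\cosh\chi_*]. \tag{14}$$

The support of a centered gaussian measure is the closure of its Cameron–Martin space. For $(g,g_\theta)$ in $C(U)\times R$, this space consists of the pairs $(\xi,(\theta,\xi))$ with $\xi\in L^2(q)$. Put

$$M(\xi)=e^{-\|\xi\|^2/2}Z(\xi)=\int e^{-\|\xi-v\|^2/2}\,\pi(dv).$$

The function $M$ determines $\pi$, because $Z$ is the Laplace transform of the finite measure $e^{-\|v\|^2/2}\pi(dv)$.

Suppose that $\lambda(\theta)=\kappa$. By (14), $\chi_*=0$ almost surely, and by continuity it vanishes on the whole support. This says that $M(\theta+\xi)=M(\theta-\xi)$ for all $\xi$, so $\pi$ is invariant under $v\mapsto2\theta-v$. By (A), it is also invariant under $v\mapsto-v$, hence under translation by $2\theta$. A dilation only multiplies $\pi$ by a constant, so $\pi$ is invariant under translation by every multiple of $\theta$.

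Conversely, this invariance gives $M(\xi+s\theta)=M(\xi)$. Differentiating in $s$ yields $(\theta,\langle v\rangle_\xi)=(\theta,\xi)$. By continuity on the support, $(\theta,\langle v\rangle_{\theta+g})=\|\theta\|^2+g_\theta$ almost surely. Then (4) gives $\lambda(\theta)=\kappa$. (**End of Proof**: Theorem 3).

For example, consider $\sum_{k=1}^Ha_k\tanh(b_kx)$, with $x$ uniform on $[-1,1]$ and a uniform prior on a centered cube. Aoyagi and Watanabe [3] found $\kappa=(H+i^2+i)/(2i+1)$, where $i=\lfloor\sqrt H\rfloor$. By Theorem 3, this value at the zero function bounds the coefficient from below for every true function $\theta/\sqrt n$.

Next we consider the machine of [13], in which $H=1$ and $f(\mathbf b,\cdot)$ lies in the span of $J$ orthonormal functions. Identify functions with their coefficient vectors $f(\mathbf b),\theta\in R^J$, and put $\psi(\mathbf b)=\varphi(0,\mathbf b)$. Let $\rho$ be the image of $\psi(\mathbf b)\,d\mathbf b/\|f(\mathbf b)\|$ under $u=f(\mathbf b)/\|f(\mathbf b)\|$, assumed finite and nonzero. For a symmetric matrix $S$, put

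$$\mathcal Z(S)=\int e^{u^TSu/2}\rho(du).$$

Write $\theta=re$ with $|e|=1$, and let $g$ be standard normal in $R^J$. Theorem 1 of [13], like (4) with $\kappa=1$ and $\rho$ symmetrized, reads

$$\lambda(\theta)=1+r^2-r\frac d{dr}E\log\mathcal Z\big((re+g)(re+g)^T\big). \tag{15}$$

We rewrite this so that its sign becomes visible. Let $g',g''$ be two more independent standard normal vectors, and set

$$S=(\theta+g)(\theta+g)^T+g'g'^T+g''g''^T,\qquad\Sigma=\frac1{\mathcal Z(S)}\int uu^Te^{u^TSu/2}\rho(du).$$

The eigenvalues $c_1,\dots,c_J$ of $\Sigma$ are nonnegative and sum to one. Let $\xi_1,\dots,\xi_J$ be corresponding orthonormal eigenvectors. Draw labels from $\{1,\dots,J\}$ independently with probabilities $c_j$, and let $P_j$ be the probability that some label is drawn twice before $j$ is first drawn.

**Theorem 4** *For every hidden unit and prior as above,*

$$\lambda(\theta)=1+E\Big[\sum_{j=1}^JP_j\,(\theta\cdot\xi_j)^2\Big]. \tag{16}$$

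*In particular, if $\theta\ne0$, then $\lambda(\theta)>1$ unless $f(\mathbf b)$ is parallel to $\theta$ for $\psi$-almost every $\mathbf b$.*

The proof is independent of Theorem 2. It borrows from Royen's proof of the gaussian correlation inequality [8] the idea of trading a derivative for two extra degrees of freedom and a sum of principal minors.

**Proof of Theorem 4.** Take $e$ as the first basis vector, and put $S_1=(re+g)(re+g)^T$. For a purely imaginary symmetric matrix $T$,

$$E\,e^{\mathrm{tr}(TS_1)/2}=\det(I-T)^{-1/2}\exp\Big\{\frac{r^2}2\big([(I-T)^{-1}]_{11}-1\big)\Big\}.$$

Replacing $S_1$ by $S$ multiplies the right side by $\det(I-T)^{-1}$. Write $T_K$ for the principal submatrix indexed by $K\subset\{1,\dots,J\}$. By Cramer's rule,

$$[(I-T)^{-1}]_{11}-1=\frac{\sum_{K\ni1}(-1)^{|K|-1}\det T_K}{\det(I-T)}.$$

Let $\partial$ be the symmetric matrix of operators $(1+\delta_{jl})\,\partial/\partial S_{jl}$, so that $\partial\,e^{\mathrm{tr}(TS)/2}=Te^{\mathrm{tr}(TS)/2}$. Then

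$$\frac d{dr}E\,\phi(S_1)=r\,E\sum_{K\ni1}(-1)^{|K|-1}\big(\det(\partial_K)\phi\big)(S) \tag{17}$$

holds for these exponentials $\phi$. By Fourier inversion it holds for smooth $\phi$ of compact support. The function $\log\mathcal Z$ has at most linear growth and bounded derivatives of every positive order. Applying a smooth cutoff and dominated convergence to the integral of (17) in $r$ therefore extends (17) to $\phi=\log\mathcal Z$.

Let $k=|K|$, and let $s$ be a positive integer. Take independent $u^1,\dots,u^s$ with law $e^{u^TSu/2}\rho(du)/\mathcal Z(S)$. By the Cauchy–Binet formula,

$$\mathcal Z^{-s}\det(\partial_K)\mathcal Z^s=\Big\langle\det\Big(\sum_{l=1}^su^l(u^l)^T\Big)_K\Big\rangle=s(s-1)\cdots(s-k+1)\det\Sigma_K.$$

The two ends are polynomials in $s$, so they agree for all real $s$. Differentiation at $s=0$ gives

$$\det(\partial_K)\log\mathcal Z=(-1)^{k-1}(k-1)!\det\Sigma_K.$$

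The sum in (17) is therefore

$$\begin{aligned}\sum_{K\ni1}(|K|-1)!\det\Sigma_K&=\int_0^\infty e^{-t}\det(I+t\Sigma)\,[\Sigma(I+t\Sigma)^{-1}]_{11}\,dt\\&=\sum_j(e\cdot\xi_j)^2\int_0^\infty c_je^{-c_jt}\prod_{l\ne j}e^{-c_lt}(1+c_lt)\,dt.\end{aligned}$$

Let the labels arrive as independent Poisson processes with rates $c_l$. The last integral is the probability that, when $j$ first arrives, each other label has arrived at most once. It equals $1-P_j$, and substitution in (15) gives (16).

Finally, the range of $\Sigma$ is the span of the support of $\rho$, and $P_j=0$ only if $c_j=1$. So the sum in (16) vanishes only if this span is the line through $\theta$. (**End of Proof**: Theorem 4).

## 4 Discussion

We comment on the assumption, on model selection, and on the scope of the results.

First, neither half of (A) can be dropped. Let $h=ae(\mathbf x)$ with $e$ bounded and $\|e\|=1$. Let $\theta=re$ with $r>0$, and let $y$ be normal with mean $r$ and variance one. If $a$ is uniform on $[0,1]$, the prior is log-concave but not even, and $\kappa=1$. The limiting posterior mean is Katz's estimator [5]. It always exceeds $y$, so (4) gives $\lambda(\theta)<1$. If $a$ has density proportional to $a^2$ on $[-1,1]$, the prior is even but not log-concave, and $\kappa=3$. Then $Z\propto(1+y^2)e^{y^2/2}$, and

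$$\lambda(\theta)=3-2rE\Big[\frac y{1+y^2}\Big]<3.$$

Second, consider the choice between the model $y=\epsilon$ and the layered machine, which was raised in [13]. The former has coefficient $\|\theta\|^2$. By (13), it predicts better whenever $\|\theta\|^2<\kappa$, whatever the direction of $\theta$. Its advantage is asymptotically never more than $\kappa/(2n)$.

Third, the lower bound does not come from monotonicity of $\lambda$. For the linear unit with two inputs, $\lambda$ rises above $2$ and then returns to $2$ as the signal grows [13]. The monotone quantity is the stochastic complexity. For a fixed true function and after averaging over the inputs, it equals the cumulative generalization error up to a constant. Theorem 3 is asymptotic and concerns the neighborhood of the zero function. We make no claim about singularities that represent a nonzero function, where the symmetry $\mathbf a\mapsto-\mathbf a$ is not available.

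## 5 Conclusion

For layered machines with a symmetric log-concave prior on the output weights, the coefficient computed at the zero function is the minimum of the generalization coefficient over all signals of order $1/\sqrt n$. The reason is a finite-sample inequality: on average, the posterior mean does not overshoot the true function. This inequality holds at the Bayes temperature and can fail at every lower temperature.
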